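# Exact Order of Disturbance Tolerance for Output-Restricted Control with a Fast Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control law of Furtat (2019) keeps the output of a linear plant between given bounds by a change of coordinates followed by a linear filter with a small time constant $\mu$. We ask how large a disturbance this loop tolerates, and how much the choice of coordinates can improve it. The plant is known, stable and minimum phase, with scalar input and output and relative degree $\rho\ge3$. The output starts midway between the bounds, with the controller at rest. For every odd change of coordinates and every gain, both independent of $\mu$, the tolerance as $\mu\to0$ equals, up to constant factors, the largest root of an explicit scalar equation. Its order is $\ln(1/\mu)$ for the logistic change and $\mu^{-1/2}$ for the rational one. A tolerance $\omega(\mu)/\mu$, with $\omega$ continuous and nondecreasing, is attainable if and only if $\int_0^1\omega(\mu)^{(\rho-1)/(\rho-2)}\,d\mu/\mu<\infty$.

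## 1. Introduction

A standard way to keep an output between given bounds is to use a feedback that becomes infinite at the bounds. This idea underlies funnel control (Ilchmann et al., 2002) and prescribed performance control (Bechlioulis and Rovithakis, 2008). When the relative degree exceeds one and output derivatives are not measured, the controller usually contains a filter or an observer.

The papers Ilchmann et al. (2006), Lanza (2022) and Schaa and Berger (2026) treat arbitrary relative degree without a bound on the disturbance. However, their controllers use recursive nonlinear constructions or several singular gains. Chowdhury and Khalil (2019) use a high-gain observer, whose parameter must be sufficiently small.

Furtat (2019, Section 6) proposes a simpler structure for known plants: one change of coordinates, followed by a linear filter. Theorem 4 of that paper asserts that the restrictions hold when the filter time constant is below some $\mu_0$. The four changes of coordinates suggested there enter this statement on equal terms. However, $\mu_0$ is not estimated, so the statement does not show which change is preferable.

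The closest quantitative result known to us is that of Berger et al. (2026, Theorem 8). It gives a step size, of order the inverse square of a bound on the data, for which an explicit Euler discretization preserves the funnel. However, the condition is only sufficient, and it concerns relative degree one and a single rational feedback.

In this paper we find the exact order of the disturbance tolerance of Furtat's loop for every relative degree $\rho\ge3$ and every odd change of coordinates, under the assumptions of Section 2. No regularity of growth is required of the change, and the constants in the two-sided estimate do not depend on it. This generality also allows us to characterize the attainable tolerances. Sufficient conditions and failure are both established in the nonlinear loop, which can respect the restrictions far beyond the stability limit of its linearization.

Section 2 defines the tolerance. Section 3 proves the two-sided estimate. Section 4 evaluates it for exponential and power-law changes of coordinates. Section 5 proves the integral test.

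*Notations.* We write $s_+=\max\{s,0\}$ and $p=d/dt$. Signals are extended by zero to negative times, and $*$ denotes convolution. The relation $X\asymp Y$ means that $X/Y$ stays between two positive constants in the limit considered.

## 2. Problem formulation

Consider the plant
$$\dot x=Ax+Bu+Df,\qquad y=Lx, \tag{1}$$
where $u$ and $y$ are scalar and $f$ is bounded and continuous. Put $Q(p)=\det(pI-A)$ and $R(p)=Q(p)L(pI-A)^{-1}B$. We assume that $Q$ and $R$ are known Hurwitz polynomials and that
$$\rho=\deg Q-\deg R\ge3,\qquad m:=\rho-1 .$$
The goal is
$$|y(t)-r(t)|<g(t)\quad\text{for all }t\ge0. \tag{2}$$
Here $r,g\in C^1$, the functions $r,\dot r$ are bounded, $0<g_0\le g\le1$ and $|\dot g|\le g_1$. The bound $g\le1$ only fixes the unit of $y$.

Call $S\in C^1(\mathbb R)$ *admissible* if it is odd, $S'>0$ and $S(+\infty)=1$. The change of coordinates and the control law are
$$y=r(t)+g(t)S(\varepsilon), \tag{3}$$
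$$u=-\frac{Q(p)}{R(p)\,[p(\mu p+1)^m+a\mu]}\,K\varepsilon , \tag{4}$$
where $K,a>0$ and the controller starts at rest. The four examples of Furtat (2019) have the form (3). Throughout, $S$, $K$ and $a$ do not depend on $\mu$. Replacing $S(\varepsilon)$ by $S(\varepsilon/K)$, we take $K=1$.

Put $z=S(\varepsilon)$ and $\psi=S^{-1}$. The closed loop is
$$gz=d-\frac{1}{p(\mu p+1)^m+a\mu}\,\psi(z), \tag{5}$$
where the filter has zero initial state and
$$d(t)=Le^{At}x(0)+\int_0^tLe^{A(t-s)}Df(s)\,ds-r(t)$$
is the deviation that would occur without control. Equation (5) has a unique maximal solution with $|z|<1$. If its interval of existence is finite, then $\limsup|z|=1$ at the endpoint. Thus (2) holds exactly when the solution is global.

Let $\mathcal D_F$ be the set of $C^1$ functions $d$ on $[0,\infty)$ with $d(0)=0$, $|d|\le F$ and $|\dot d|\le F$. Define the **tolerance**
$$F^*(\mu)=\sup\{F\ge0:\ \text{the solution of (5) is global for every }d\in\mathcal D_F\}.$$
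Our aim is to find the order of $F^*(\mu)$ as $\mu\to0$, and the orders that a choice of $S$ can achieve.

## 3. Main result

Put $\Psi(b)=\int_0^b\psi(\xi)\,d\xi$. For $F>0$, define $b(F)\in(0,1]$ by $\Psi(b(F))=F$ if $F<\Psi(1)$, and by $b(F)=1$ otherwise. Put
$$E(F)=\psi(b(F))\in(0,\infty],\qquad \Delta_F(\lambda)=(b(F)-S(\lambda))_+ .$$
The function $\Delta_F$ vanishes beyond $E(F)$, and $\int_0^\infty\Delta_F\,d\lambda=\Psi(b(F))\le F$. Define
$$G(F,\ell)=\int_0^\infty\min\{1,\Delta_F(\lambda)/\ell\}^m\,d\lambda , \tag{6}$$
and let $N(\mu)$ be the largest positive root of
$$G(N,\mu N)=N. \tag{7}$$
Lemma 1 below shows that this root exists for small $\mu$.

**Theorem 1.** *Let the assumptions of Section 2 hold. There are constants $c,C>0$, depending only on $\rho$ and $g_0$, with the following property. For every admissible $S$ there is $\mu_1>0$ such that, for $0<\mu<\mu_1$:*

*(i) if $d\in\mathcal D_F$ with $F=cN(\mu)$, then (2) holds and $\varepsilon$, $u$, $x$ are bounded;*

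*(ii) if $F=CN(\mu)$, $d(0)=0$ and $3F/4\le\dot d\le F$ on $[0,8/F]$, then the solution of (5) ceases to exist by time $8/F$.*

*Consequently,*
$$cN(\mu)\le F^*(\mu)\le CN(\mu). \tag{8}$$

**Remark 1.** Let $r=0$ and $Lx(0)=0$. Then $d\in\mathcal D_F$ with $F$ a fixed multiple of $|x(0)|+\sup|f|$. Conversely, $L$ and $LA$ are linearly independent, so there is $x_0$ with $Lx_0=0$ and $LAx_0=7/8$. For large $F$, the data $x(0)=Fx_0$, $f=0$ produce a signal $d$ as in (ii). Hence the radius of admissible plant data also has order $N(\mu)$. In particular, for $\rho\ge3$ and any admissible $S$, the number $\mu_0$ in Theorem 4 of Furtat (2019) must depend on the initial state.

We prepare the proof by rewriting (5). Put
$$k(s)=\frac{s^{m-1}e^{-s}}{(m-1)!},\qquad k_\mu(s)=\frac{k(s/\mu)}{\mu},\qquad w(s)=\int_0^sk .$$
The density $k$ increases on $[0,1]$, and $\int_0^\infty(1-w)=m$. With $\kappa=1/(3\,m!)$,
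$$\kappa\min\{1,s\}^m\le w(s)\le\min\{1,s\}^m. \tag{9}$$
Since $k_\mu$ is the impulse response of $(\mu p+1)^{-m}$, equation (5) gives
$$g\dot z=\phi-k_\mu*\psi(z),\qquad z(0)=0, \tag{10}$$
where $\phi=\dot d-\dot gz-a\mu\,k_\mu*(gz-d)$. As long as $|d|\le F$,
$$|\phi-\dot d|\le g_1+a\mu(1+F). \tag{11}$$

If $z$ rises from $0$ to $b$ at constant speed $\ell/\mu$, the convolution in (10) reaches the value
$$\begin{aligned}V(b,\ell)&=\int_0^\infty k(s)\,\psi((b-\ell s)_+)\,ds=\frac1\ell\int_0^bk\Big(\frac{b-\xi}{\ell}\Big)\psi(\xi)\,d\xi\\&=\int_0^\infty w\Big(\frac{(b-S(\lambda))_+}{\ell}\Big)d\lambda .\end{aligned} \tag{12}$$
The last equality is Tonelli's theorem. Where finite, $V$ is continuous and strictly increasing in $b$. By (9),
$$\kappa\,G(F,\ell)\le V(b(F),\ell)\le G(F,\ell). \tag{13}$$

**Lemma 1.** *(a) For small $\mu$, the root $N(\mu)$ exists and is nonincreasing in $\mu$. Moreover, $N\to\infty$ and $\mu N\to0$ as $\mu\to0$.*

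*(b) Fix $M\ge1$. For all large $F$ and all $\ell>0$, the conditions $b(F)<1$ and $G(F,\ell)\le MF$ imply*
$$G(F,\ell)\ge E(F)^{1-m}\big(F/(2\ell)\big)^m. \tag{14}$$

*(c) Fix $\sigma,\theta\in(0,1]$. For all large $F$ and all $\ell>0$,*
$$G(\sigma\theta F,\theta\ell)\ge\min\{F,\ (\sigma/4)^mG(F,\ell)\}. \tag{15}$$

*Proof.* (a) The function $G$ is continuous, nonincreasing in $\ell$, and at most $F/\ell$. Hence $G(F,\mu F)<F$ for $F>1/\mu$. For fixed $F$, we have $G(F,\ell)\uparrow E(F)>F$ as $\ell\downarrow0$. Therefore, for small $\mu$, there is a largest $F$ with $G(F,\mu F)\ge F$. It is the largest root of (7), is nonincreasing in $\mu$, and tends to infinity.

Splitting (6) at $\lambda=N/2$ gives
$$N\le N/2+(1-S(N/2))^{m-1}N(\mu N)^{-m}.$$
Since $m\ge2$, it follows that $\mu N\to0$.

(b) The set $\{\lambda\ge0:\Delta_F\ge\ell\}$ is an initial interval of length at most $MF$. For large $F$, it contributes at most $\int_0^{MF}(1-S)\le F/2$ to the integral $\int_0^\infty\Delta_F=F$. Thus
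$$\int_0^{E(F)}\min\{1,\Delta_F/\ell\}\,d\lambda\ge F/(2\ell),$$
and Hölder's inequality gives (14).

(c) If $\Psi(1)<\infty$, then $b(F)=b(\sigma\theta F)=1$ for large $F$, and monotonicity in $\ell$ suffices. Let $\Psi(1)=\infty$, and suppose that $G_1:=G(\sigma\theta F,\theta\ell)<F$. Put $E_1=E(\sigma\theta F)$ and $\delta=b(F)-b(\sigma\theta F)$. Part (b) gives $G_1\ge E_1^{1-m}(\sigma F/(2\ell))^m$. Also $E_1\delta\le F$, because $\Delta_F\ge\delta$ on $[0,E_1]$.

Where $\Delta_F\ge2\delta$, we have $\Delta_F\le2\Delta_{\sigma\theta F}$. This set contributes at most $2^mG_1$ to $G(F,\ell)$. Its complement contributes at most
$$(2\delta)^{m-1}F\ell^{-m}\le2^{m-1}E_1^{1-m}(F/\ell)^m\le2^{2m-1}\sigma^{-m}G_1 .$$
The sum is at most $(4/\sigma)^mG_1$. ∎

The next lemma gives a sufficient condition for (2). Its hypothesis on $V$ stops the output before it reaches $b$. Its hypothesis on $\Psi$ limits the impulse stored in the filter while the output is being stopped.

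**Lemma 2.** *There are $c_1,\ell_1\in(0,1)$, depending only on $m$ and $g_0$, with the following property. Suppose that $U>0$, $b\in(0,1]$ and*
$$\ell:=\mu U\le\ell_1,\qquad\Psi(b)\le c_1U,\qquad V(b,\ell)\ge2^mU .$$
*Suppose also that $\psi(1/2)\le g_0U/3$, and that $|\phi|\le g_0U/3$ on the interval of existence. Then the solution is global and $\sup|z|<1$.*

*Proof.* Put
$$\eta=\frac{g_0}{4(m+1)},\qquad\gamma=\frac{\kappa\eta}{2},\qquad c_1=\frac{\gamma}{2^m},\qquad J(t)=\int_{t-\mu}^t|\psi(z(s))|\,ds .$$
Take $\ell_1\le\eta$. Define $b_1\in(0,b)$ by $V(b_1,\ell)=U$. In Steps 1 and 2 we assume that $J\le\eta$ on $[0,T]$.

*Step 1: a bound on the outward speed.* We claim that
$$\dot z(t)\le U-(k_\mu*\psi(z_+))(t)\quad\text{if }t\le T\text{ and }z(t)\ge0. \tag{16}$$
Put $v=|\psi(z)|\mathbf 1_{\{z<-1/2\}}$. By (10),
$$g\dot z\le 2g_0U/3+k_\mu*v-k_\mu*\psi(z_+). \tag{17}$$
Since $g_0\le g\le1$, it suffices to show that $(k_\mu*v)(t)\le g_0U/3$. This is clear if $v=0$ on $[0,t]$. Otherwise let $t_0<t$ be the last time before $t$ with $z(t_0)=-1/2$. Dividing $(-\infty,t_0]$ into intervals of length $\mu$, we obtain
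$$\int_{t_0}^tk_\mu*v\le\eta\sum_{j\ge0}(1-w(j))\le\eta(m+1)=g_0/4 .$$
By (17), $\dot z\le2U/3+g_0^{-1}k_\mu*v$. Integration gives $1/2\le U(t-t_0)+1/4$, so $(t-t_0)/\mu\ge1/(4\ell)$. The same division now yields
$$(k_\mu*v)(t)\le U\,\frac{\eta}{\ell}\sum_{j\ge0}\ \sup_{s\ge j+1/(4\ell)}k(s).$$
The sum is exponentially small in $1/\ell$. Hence (16) holds if $\ell_1$ is small enough.

*Step 2: a bound on the output.* By (16), $z_+$ increases at rate at most $U$. Thus $z_+(t-s)\ge(z(t)-Us)_+$ for $s\ge0$, and (16) gives
$$\dot z(t)\le U-V(z(t),\ell)\quad\text{if }z(t)\ge0 .$$
The right side is negative when $z(t)>b_1$. Therefore $z\le b_1$ on $[0,T]$. By symmetry, $|z|\le b_1$ there.

*Step 3: the gap $\delta=b-b_1$.* Use the second integral in (12). If $b-\xi\ge2\delta$, then $k((b-\xi)/\ell)\le2^{m-1}k((b_1-\xi)/\ell)$. Otherwise $k((b-\xi)/\ell)\le(2\delta/\ell)^{m-1}$. Hence
$$2^mU\le V(b,\ell)\le2^{m-1}U+(2\delta)^{m-1}\ell^{-m}c_1U,$$
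and so $\delta^{m-1}\ge\ell^m/c_1=(2\ell)^m/\gamma$. The expression $2\ell s-\gamma s^m$ is positive only for $s<(2\ell/\gamma)^{1/(m-1)}$. Consequently,
$$2\ell s-\gamma s^m\le\delta\quad\text{for all }s\ge0. \tag{18}$$

*Step 4: a bound on the impulse.* Suppose that $J$ first reaches $\eta$ at time $T$. By (10), the variation of $z$ on $[T-\mu,T]$ is at most $\ell/3+\eta/g_0<1/2$. Since $\mu\psi(1/2)<\eta$, we have $|z|>1/2$ somewhere on this interval. By symmetry, we may assume that $z>0$ on all of it.

Choose $t_1\in(T-\mu,T)$ so that $\int_{T-\mu}^{t_1}\psi(z)=\int_{t_1}^T\psi(z)=\eta/2$. Integrate (16) from $t_1$ to $t_1+\mu s\le T$, keeping in the convolution only the contribution of $[T-\mu,t_1]$. Since $k$ increases on $[0,1]$, we obtain from (9) and (18)
$$z(t_1+\mu s)\le b_1+\ell s-\tfrac\eta2w(s)\le b_1+\ell s-\gamma s^m\le b-\ell s .$$
It follows that
$$\eta/2=\int_{t_1}^T\psi(z)\,dt\le\Psi(b)/U\le c_1<\eta/2,$$
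a contradiction. Thus $J<\eta$ and $|z|\le b_1<1$ on the whole interval of existence, which must therefore be infinite. ∎

To prove failure, we show that a large stored impulse starts an accelerating oscillation between the two bounds. Oscillatory blow-up is a known phenomenon for higher-order equations; see Kiguradze and Chanturia (1993) and Gazzola and Pavani (2013). We need the following elementary version, whose constant does not depend on the nonlinearity.

**Lemma 3.** *Let $m\ge2$ and $\zeta\in C^m[0,T)$, with $\zeta^{(m)}$ locally absolutely continuous and $|\zeta|\le5/4$. Suppose that, almost everywhere, $\zeta\zeta^{(m+1)}\le0$, and $\zeta^{(m+1)}=0$ wherever $|\zeta|\le1/4$. If*
$$\zeta(0)=0,\qquad\zeta'(0)=v_0>0,\qquad\zeta^{(j)}(0)\ge0\quad(2\le j\le m),$$
*then $T\le55/v_0$.*

*Proof.* Let $P$ be the Taylor polynomial of $\zeta$ at $0$ of degree $m$. Its coefficients are nonnegative. Define $t_0>0$ by $P(t_0)=1/4$. Up to the first positive zero of $\zeta$,
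$$\zeta=P-Y,\qquad Y(t)=\int_0^t(t-s)^m\nu(s)\,ds,$$
where $\nu\ge0$ and $\nu=0$ on $[0,t_0]$. On this interval $(\zeta(t)-v_0t)/t^m$ is nonincreasing. Therefore
$$\zeta(t/2)-v_0t/2\ge2^{-m}(\zeta(t)-v_0t)\ge-v_0t/4 .$$
Since $\zeta\le5/4$, this forces $t\le5/v_0$. Hence either $T\le5/v_0$, or there is a first positive zero $t_1\in(t_0,5/v_0]$.

In the second case $Y(t_1)=P(t_1)$, and for $1\le j\le m$,
$$Y^{(j)}(t_1)\ge\frac{m!}{(m-j)!}\frac{P(t_1)}{(t_1-t_0)^j},\qquad P^{(j)}(t_1)\le\frac{m!}{(m-j)!}\frac{P(t_1)}{t_1^j}.$$
Thus $\zeta^{(j)}(t_1)\le0$. For $j=1$ we have the stronger bound $P'(t_1)\le mP(t_1)/t_1-(m-1)v_0$. Using $P(t_1)/t_1\ge P(t_0)/t_0$, we get
$$-\zeta'(t_1)\ge(m-1)v_0+\frac{mP(t_1)t_0}{t_1^2}\ge v_0+\frac{m}{4t_1}\ge\frac{11}{10}v_0 .$$
So $-\zeta(t_1+\cdot)$ satisfies the hypotheses with initial speed at least $11v_0/10$. Iteration gives $T\le(5/v_0)\sum_{j\ge0}(10/11)^j=55/v_0$. ∎

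**Lemma 4.** *There are $C_2>1$ and $\ell_2\in(0,1)$, depending only on $m$ and $g_0$, with the following property. Suppose that $U\ge\max\{g_1,\psi(3/4)\}$ and*
$$\ell:=\mu U\le\ell_2,\qquad b:=b(C_2U),\qquad V(b,\ell)<U .$$
*Then (10) has no solution on $[0,2/U]$ with $|z|<1$ and $2U\le\phi\le5U$.*

*Proof.* Define $\delta>0$ by $(1+250\delta)^m=25/24$, and put
$$C_2=\frac1{w(\delta)}+\frac{5\,m!}{g_0\delta^m},\qquad\ell_2=\frac{g_0}{16\,(7+1/w(\delta))}.$$
Suppose that such a solution exists. Since $\Psi(3/4)<U$, we have $b>3/4$.

*Step 1: the approach.* Initially $\dot z\ge2U$. If $\dot z\ge U$ on $[0,t]$ and $z(t)\le b$, then $0\le z(t-s)\le(b-Us)_+$ for $s\ge0$. Hence $0\le(k_\mu*\psi(z))(t)\le V(b,\ell)<U$, and
$$U<\dot z(t)\le5U/g_0 .$$
By continuity, these bounds persist until $z$ reaches $b$, at a time $t_b\le1/U$. If $b=1$, this is already a contradiction. So $b<1$ and $\Psi(b)=C_2U$.

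*Step 2: the stored impulse.* Put $z_0=b-\delta\ell>1/2$, and let $t_0<t_b$ be the time with $z(t_0)=z_0$. Then $t_b-t_0\le\delta\mu$. By (12), $w(\delta)\psi(z_0)\le V(b,\ell)<U$. Since $\Psi(z_0)\le\psi(z_0)$,
$$\int_{t_0}^{t_b}\psi(z)\,dt\ge\frac{g_0}{5U}\big(\Psi(b)-\Psi(z_0)\big)\ge m!\,\delta^{-m}. \tag{19}$$

*Step 3: reduction to a chain of integrators.* For $0\le s\le250\delta<1$, put
$$Z(s)=z(t_0+\mu s),\qquad v(s)=\mu\psi(Z(s))/g(t_0).$$
These functions are defined because $t_0+\mu\le2/U$. Integrate $\frac{d}{dt}(gz)=\phi+\dot gz-k_\mu*\psi(z)$ from $t_0$ to $t_0+\mu s$. The terms $\phi+\dot gz$ contribute at most $6\ell$ in absolute value. Replacing $g(t)$ by $g(t_0)$ on the left costs at most $\ell$. The values of $\psi(z)$ before $t_0$ contribute at most $\mu\psi(z_0)\le\ell/w(\delta)$. Thus
$$|Z-z_0+w*v|\le(7+1/w(\delta))\,\ell/g_0\le1/16,$$
and in particular $|w*v|\le3$.

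Let $\mathcal I$ denote integration from $0$. The transfer function of $w$ is $p^{-1}(p+1)^{-m}$, so $\mathcal I^{m+1}v=(1+\mathcal I)^m(w*v)$. Hence
$$|\mathcal I^{m+1}v-w*v|\le3\big((1+s)^m-1\big)\le1/8 .$$
Put $v_1=v\,\mathbf 1_{\{|Z|>1/2\}}$ and $\zeta=z_0-\mathcal I^{m+1}v_1$. Since $|v-v_1|\le\ell/g_0\le1/16$, the last two estimates give $|\zeta-Z|\le1/4$. Therefore $|\zeta|\le5/4$. Moreover, $\zeta^{(m+1)}=-v_1$ can be negative only where $\zeta>1/4$, and positive only where $\zeta<-1/4$.

*Step 4: the oscillation.* Until the first zero of $\zeta$, we have $v_1\ge0$. If $\zeta$ were positive on $[0,2\delta]$, then (19) would give $\zeta(2\delta)\le z_0-1<0$. So $\zeta$ has a first zero $s_1\le2\delta$. On $[0,s_1]$ its derivatives of orders $1,\dots,m$ are nonpositive. By concavity, $-\zeta'(s_1)\ge z_0/s_1\ge1/(4\delta)$. Lemma 3, applied to $-\zeta(s_1+\cdot)$, gives $248\delta\le220\delta$, a contradiction. ∎

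*Proof of Theorem 1.* Write $N=N(\mu)$. By Lemma 1(a), any fixed positive multiple $U$ of $N$ satisfies $U\to\infty$ and $\mu U\to0$. Hence the requirements in Lemmas 2 and 4 that $U$ be large and $\mu U$ be small hold for small $\mu$.

(i) Put $\theta=\kappa(c_1/8)^m$, $U=\theta N$ and $b=b(c_1U)$. Then $\Psi(b)\le c_1U$. By (13), (15) and (7),
$$V(b,\mu U)\ge\kappa\,G(c_1\theta N,\theta\mu N)\ge\kappa(c_1/4)^mN=2^mU .$$
Take $c=g_0\theta/4$. For $d\in\mathcal D_{cN}$ and small $\mu$, estimate (11) gives $|\phi|\le g_0U/3$. By Lemma 2, the solution is global and $\varepsilon$ is bounded.

For small $\mu$, the polynomial $s(s+1)^m+a\mu^2$ has $m$ roots near $-1$ and one negative root near $0$. Thus (4) is a proper stable filter, and $u$ is bounded. Since $A$ is Hurwitz, $x$ is bounded too.

(ii) Put $U=2(4C_2)^mN$. Apply (15) with $\sigma=1/C_2$, $\theta=N/U$, $\ell=\mu U$, and $C_2U$ in place of $F$. This gives
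$$N=G(N,\mu N)\ge\min\{C_2U,\ (4C_2)^{-m}G(C_2U,\mu U)\}.$$
Since $N<C_2U$, it follows that $V(b(C_2U),\mu U)\le G(C_2U,\mu U)\le U/2$.

Take $C=8(4C_2)^m$, so that $F=CN=4U$ and $8/F=2/U$. On $[0,2/U]$ we have $3U\le\dot d\le4U$ and $|d|\le8$. For small $\mu$, estimate (11) gives $2U\le\phi\le5U$ there, as long as the solution exists. Lemma 4 proves (ii).

Finally, $d=F\sin t$ belongs to $\mathcal D_F$ and satisfies the conditions of (ii) for large $F$. This gives (8) and completes the proof. ∎

## 4. Tolerance for exponential and power-law changes of coordinates

We now solve (7) for two families of changes of coordinates. In the second family, the relative degree affects the order only when $S$ saturates slowly enough.

**Theorem 2.** *Let the assumptions of Section 2 hold, let $S$ be admissible, and let $\beta>0$.*

*(i) If $1-S(\varepsilon)\asymp e^{-\beta\varepsilon}$ as $\varepsilon\to\infty$, then $F^*(\mu)\asymp\ln(1/\mu)$ as $\mu\to0$.*

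*(ii) If $1-S(\varepsilon)\asymp\varepsilon^{-\beta}$ as $\varepsilon\to\infty$, then, as $\mu\to0$,*
$$F^*(\mu)\asymp\begin{cases}\mu^{-1/(1+\beta)},&\beta>1/m,\\[2pt]\big(\mu^{-m}\ln(1/\mu)\big)^{1/(m+1)},&\beta=1/m,\\[2pt]\mu^{-m(1-\beta)/(m-\beta)},&\beta<1/m.\end{cases}$$

**Remark 2.** Put $g=1$ and $\phi\equiv F$ in (10). In the time $t/\mu$, the linearization at the equilibrium $\varepsilon=F$ has characteristic polynomial $s(s+1)^m+\mu/S'(F)$. If $S'(\varepsilon)\asymp\varepsilon^{-1-\beta}$, stability is lost at $F\asymp\mu^{-1/(1+\beta)}$. For $\beta\le1/m$, the tolerance has strictly larger order. An argument that needs a stable quasi-equilibrium therefore cannot give the correct order in this range.

*Proof of Theorem 2.* By Theorem 1 it suffices to estimate $N$. Put $h=1-S$, $\ell=\mu N$ and $E=E(N)$. If $E=\infty$, then $\Delta_N=h$. If $E<\infty$, then $N\le\int_0^Eh=o(E)$. In either case $E/N\to\infty$.

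For both families there is $\theta\in(0,1)$ such that $h(E)\le h(\theta E)/2$ for large finite $E$. Thus $h/2\le\Delta_N\le h$ on $[0,\theta E]$. The integral of a nonnegative nonincreasing function over $[0,\theta E]$ is at least $\theta$ times its integral over $[0,E]$. Hence
$$N\asymp\int_0^E\min\{1,h/\ell\}^m\,d\lambda,\qquad\text{and}\qquad N\asymp\int_0^Eh\,d\lambda\ \ \text{if }E<\infty. \tag{20}$$
Define $\lambda_0$ by $h(\lambda_0)=\ell$, so that $\lambda_0\to\infty$. The first integral in (20) is at least $\min\{E,\lambda_0\}$. Since $E/N\to\infty$, we get $\lambda_0=O(N)$ and $E/\lambda_0\to\infty$. Therefore
$$N\asymp\lambda_0+\ell^{-m}\int_{\lambda_0}^Eh^m\,d\lambda. \tag{21}$$

In case (i), the second term in (21) is bounded. Hence $N\asymp\ln(1/(\mu N))$, which gives $N\asymp\ln(1/\mu)$.

In case (ii), $\lambda_0\asymp\ell^{-1/\beta}$. If $m\beta>1$, then (21) gives $N\asymp(\mu N)^{-1/\beta}$, which is the first rate.

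If $m\beta\le1$, then $\beta<1$ and $\Psi(1)=\int_0^\infty h=\infty$. So $E$ is finite, and (20) gives $E\asymp N^{1/(1-\beta)}$. For $m\beta=1$, the integral in (21) has order $\ln(E/\lambda_0)\asymp\ln N$. Thus $N^{m+1}\asymp\mu^{-m}\ln N$, which gives the second rate. For $m\beta<1$, we obtain
$$N\asymp(\mu N)^{-m}N^{(1-m\beta)/(1-\beta)},$$
which gives the third. ∎

*Example 1.* The first example of Furtat (2019) has $S(\varepsilon)=\varepsilon/(1+|\varepsilon|)$. Its tolerance has order $\mu^{-1/2}$ for every $\rho\ge3$. The other three examples have $S(\varepsilon)=\tanh(\varepsilon/2)$ or $S(\varepsilon)=\operatorname{sign}(\varepsilon)(1-e^{-|\varepsilon|})$, and their tolerance has order $\ln(1/\mu)$. A disturbance of size $F$ thus requires $\mu$ of order $F^{-2}$ in the first case, and exponentially small in $F$ in the others.

*Example 2.* Failure also occurs for moderate data. Take the nominal plant and controller of Example 7 in Furtat (2019):
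$$Q=(p+1)^3,\quad R=1,\quad K=3,\quad\mu=0.01,\quad a=0.1,\quad g=0.2,$$
with $r=2\cos t$ on $[0,2\pi]$. After absorbing $K$, we have $\psi(z)=3\ln\frac{1+z}{1-z}$. Put $f=0$ and replace the initial state $(2,1,1)$ by $(2,12,1)$. Then
$$d=e^{-t}(2+14t+13.5t^2)-2\cos t .$$
On $[0,1/15]$ we have $|d|\le1$ and $\dot d\ge12+t-26.5t^2\ge11.9$, so $\phi\ge11.8$. On the other hand,
$$V(1,0.15)\le3\Big(\ln\frac{40}{3}+\int_0^1s\ln\frac1s\,ds\Big)<8.6 .$$
As in Step 1 of Lemma 4, if $\dot z\ge15$ on $[0,t]$ with $t\le1/15$, then $\dot z(t)>(11.8-8.6)/0.2=16$. So this inequality persists, and the output reaches its upper bound before $t=1/15$.

## 5. Attainable tolerance for arbitrary changes of coordinates

The exponent in Theorem 2(ii) tends to $1$ as $\beta\to0$. However, Theorem 1 and Lemma 1(a) show that $\mu F^*(\mu)\to0$ for every fixed $S$. The next theorem determines how closely the order $1/\mu$ can be approached.

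**Theorem 3.** *Let the assumptions of Section 2 hold, and let $\omega:(0,1]\to(0,\infty)$ be continuous and nondecreasing. An admissible $S$, independent of $\mu$, with*
$$F^*(\mu)\ge\omega(\mu)/\mu\quad\text{for all sufficiently small }\mu$$
*exists if and only if*
$$\int_0^1\omega(\mu)^q\,\frac{d\mu}{\mu}<\infty,\qquad q=\frac{\rho-1}{\rho-2}. \tag{22}$$

*Proof.* Note that $q=m/(m-1)$. Write $N=N(\mu)$ and $\ell=\mu N$.

*Necessity.* By Theorem 1 it suffices to show that $\ell^q/\mu$ is integrable near $0$. If $\Psi(1)<\infty$, then (7) gives $N\le\Psi(1)/\ell$. So $\ell\le\sqrt{\Psi(1)\mu}$, and the claim follows.

Let $\Psi(1)=\infty$. By (7), Tonelli's theorem and the substitution $\xi=b(\tau N)$,
$$N\ell^m\le\int_0^\infty\Delta_N^m\,d\lambda=m\int_0^{b(N)}(b(N)-\xi)^{m-1}\psi(\xi)\,d\xi=mN\int_0^1(b(N)-b(\tau N))^{m-1}d\tau .$$
Put $\delta_j=b(2^j)-b(2^{j-1})$ for $j\in\mathbb Z$, so that $\sum_j\delta_j=1$. If $2^{j-1}<N\le2^j$, then
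$$b(N)-b(\tau N)\le\sum_{i\ge0}\delta_{j-i}\,\mathbf 1_{\{\tau<2^{1-i}\}} .$$
Minkowski's inequality in $L^{m-1}(0,1)$ and the bound $m^{1/(m-1)}\le2$ give
$$\ell^q\le\alpha_j:=2\sum_{i\ge0}2^{(1-i)/(m-1)}\delta_{j-i},\qquad\text{where }\sum_j\alpha_j<\infty .$$
The values of $\mu$ with $2^{j-1}<N(\mu)\le2^j$ satisfy $\mu\le2^{1-j}\alpha_j^{1/q}$ and $\ell\le2^j\mu$. Their contribution to $\int\ell^q\,d\mu/\mu$ is at most
$$\int_0^{2^{1-j}\alpha_j^{1/q}}(2^j\mu)^q\,\frac{d\mu}{\mu}=\frac{2^q\alpha_j}{q}.$$
Summation over $j$ proves necessity.

*Sufficiency.* By (22), the function
$$H_0(s)=\omega(e^{-s/2})^q+(1+s)^{-2}$$
is continuous, nonincreasing and integrable on $[0,\infty)$. In particular, $sH_0(s)\to0$. For each $n\ge1$, choose $s_n\ge1$ with $s_nH_0(s_n)+\int_{s_n}^\infty H_0\le2^{-n}$. Let $H$ be the multiple of $\sum_{n\ge1}H_0(\max\{s,s_n\})$ with integral one. Then $H$ is positive, continuous and nonincreasing, and $H(s)/H_0(s)\to\infty$ as $s\to\infty$. Define the admissible function
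$$S(\varepsilon)=\operatorname{sign}(\varepsilon)\int_0^{\ln(1+|\varepsilon|)}H(s)\,ds .$$
For large $E$ and $s=\ln(1+E)$,
$$\Psi(S(E))=\int_0^E\lambda S'(\lambda)\,d\lambda\ge H(s)(E-s)\ge\tfrac12EH(s)\ge e^{s/2}, \tag{23}$$
where the last step uses $H(s)\ge(1+s)^{-2}$. Hence $\Psi(1)=\infty$.

Now take $E=E(N)$, so that the left side of (23) equals $N$. Since $N\le1/\mu$, we get $s\le2\ln(1/\mu)$. Apply (14) with $F=N$ and $M=1$, and then (23):
$$(2\ell)^q\ge N/E\ge\tfrac12H(s)\ge\tfrac12H(2\ln(1/\mu)).$$
Since $H_0(2\ln(1/\mu))\ge\omega(\mu)^q$ and $H/H_0\to\infty$, we conclude that $\mu N(\mu)/\omega(\mu)\to\infty$. Theorem 1 completes the proof. ∎

*Example 3.* Take $\omega(\mu)=(1+\ln(1/\mu))^{-\gamma}$ with $\gamma>0$. By Theorem 3, some admissible $S$ has tolerance at least $\mu^{-1}(1+\ln(1/\mu))^{-\gamma}$ for all small $\mu$ exactly when
$$\gamma>\frac{\rho-2}{\rho-1}.$$
For relative degree three, every $\gamma>1/2$ is attainable and $\gamma=1/2$ is not.

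## 6. Conclusion

For the loop (3), (4) with relative degree at least three, the disturbance tolerance is determined, up to constant factors, by the scalar equation (7). The change of coordinates has a large effect: the tolerance ranges from logarithmic in $1/\mu$ for the logistic change to almost $1/\mu$ for slowly saturating ones. The test (22) gives the exact limit of this improvement.

The results concern known, stable, minimum-phase scalar plants, odd changes of coordinates and gains independent of $\mu$, and starts midway between the bounds with the controller at rest. The constants are not optimized. Multivariable plants and errors in the plant model are not treated.
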